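# Exact Convergence Limits for Uniting Low and High Friction in the Heavy Ball Method, With and Without Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniting and reset algorithms speed up the heavy ball method by letting a supervisor change its friction. We determine exactly how much can be gained in this way, over all supervisors, including those that know the objective function. For quadratic objectives with Hessian spectrum in $[\mu,M]$, the best guaranteed ratio of final to initial distance from the minimizer is $1/\cosh(r_*t)$ whenever $t$ is a multiple of $\pi/(\sqrt\mu+\sqrt M)$, with an explicit $r_*>\sqrt\mu$. Only purely impulsive friction attains this value. If overshoot is forbidden, the optimal rate drops to an explicit $r_\circ$, close to $\pi\mu/(4\sqrt M)$ for large $M/\mu$, so acceleration is lost. Up to a constant, the same obstruction applies to every rule for switching between the Nesterov and heavy ball modes of Hustig-Schultz and Sanfelice, already in dimension two. Both optimal rates are realized by a hybrid algorithm that renders the minimizer uniformly globally asymptotically stable.

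## 1 Introduction

### 1.1 Background and Motivation

The *heavy ball method* [2] minimizes a function $L$ by following
$$\ddot\xi+\lambda\dot\xi+\gamma\nabla L(\xi)=0. \tag{1}$$
Small friction $\lambda$ produces oscillations, and large friction produces slow motion. Continuous-time models of *Nesterov's method* have friction that decays with time [3], and may evaluate the gradient at a look-ahead point [4]. All of these systems have the form
$$\ddot\xi+\lambda(t)\dot\xi+\gamma(t)\nabla L\big(\xi+\beta(t)\dot\xi\big)=0. \tag{2}$$

Hustig-Schultz and Sanfelice [1] unite the two methods. Their supervisor applies Nesterov's method far from the minimizer and a heavily damped ball near it. In their examples, which are scalar, the result is fast and free of oscillations, and it shortens the settling time of the heavy ball by up to 99.9%. Other hybrid algorithms reset the velocity [5], [6] or switch repeatedly between two friction values [7]. Each of these works analyzes particular supervisors. We ask what the *best* supervisor can achieve, and whether speed and absence of oscillations remain compatible in higher dimensions.

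Take $\gamma=1$, and suppose that the Hessian of $L$ has spectrum in $[\mu,M]$. Muehlebach and Jordan [8] show that smooth, time-invariant, second-order algorithms have rate at most $\sqrt\mu$, the rate of critical damping. Their model excludes timers and jumps. Wang [9], building on [10], shows that full velocity resets at suitable times match this rate up to logarithmic factors. Resets with period of order $1/\sqrt M$ give a rate of order $\mu/\sqrt M$ on strongly convex functions [13].

The closest earlier result comes from sampling. Gouraud, Le Bris, Majka, and Monmarché [11] optimize Hamiltonian Monte Carlo on Gaussian targets over a constant integration time and a constant partial refreshment of the velocity; see also [12]. The mean of that sampler is a frictionless ball whose velocity is periodically multiplied by a fixed factor. The constants $h_*$, $\rho_*$, and $r_*$ below already arise there, as the optimum of this two-parameter family. To our knowledge, it was not known whether aperiodic schedules, continuous friction, or feedback can do better. We also know of no exact result under a constraint on overshoot.

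### 1.2 Contributions

This paper establishes four results.

1) *The exact limit over all supervisors.* Theorem 2.4 gives the finite-time minimax error. Its lower bound is a single instance that defeats every friction schedule, so neither feedback nor knowledge of $L$ improves the rate $r_*$. Every optimal schedule dissipates energy only at equally spaced jumps.

2) *The exact limit without overshoot.* Theorem 2.5 shows that the optimal rate is then $r_\circ$. As $M/\mu\to\infty$, the best supervisor is only $\pi/2$ times faster than the best constant friction.

3) *An obstruction for the uniting algorithm in [1].* Theorem 2.6 allows the bounded look-ahead and the changes of gain used there. On a planar quadratic, every solution without overshoot has rate $\mathcal O(\mu)$, however the switching sets are designed.

4) *Stable realizations.* Theorem 2.7 gives uniform global asymptotic stability (UGAS) for the periodic versions of both optimal schedules, under the assumptions on $L$ made in [1].

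We use three classical tools: Kac's random evolution [14], with time-dependent rate as in [15]; the Chebyshev semi-iteration [16]; and Riccati comparison [17]. The new ingredients are a trigonometric inequality (Lemma 4.2) and a storage function that couples two modes (Lemma 4.3). The first is proved by writing a remainder as a squared sine times the Laplace transform of a positive kernel, a device familiar from one-sided approximation [18].

### 1.3 Notation

Throughout, $0<\mu<M$, $a:=\sqrt\mu$, $b:=\sqrt M$, and $\kappa:=M/\mu$. The class $\mathcal F$ consists of all $\mu$-strongly convex functions with $M$-Lipschitz gradient, on $\mathbb R^n$ for any $n$. Its quadratic members form the class $\mathcal Q$. The minimizer of $L$ is $z_1^*$, and $L^*:=L(z_1^*)$. We write $|\cdot|$ for the Euclidean norm and $T_N$ for the Chebyshev polynomial, $T_N(\cos x)=\cos Nx$. A *rate* $r$ refers to decay like $e^{-rt}$ of the distance to the minimizer.

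## 2 Supervised Heavy Ball Algorithms

### 2.1 Problem Statement

Multiplying the gain in (1) by a constant only rescales time, so we fix $\gamma=1$ and let the supervisor act on the friction.

**Problem (⋆).** Find the largest reduction of the distance to the minimizer that a supervisor can guarantee on $\mathcal Q$, first with no further constraint and then without overshoot. Realize the resulting rates by algorithms for which the minimizer is UGAS.

### 2.2 Modeling

**Definition 2.1 (Schedule and supervisor).** A *schedule* consists of a locally integrable function $\lambda:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, a possibly empty set of times $0<t_1<t_2<\cdots$ with no finite accumulation point, and factors $\rho_j\in[0,1]$. Its solution from $z_1(0)$ starts with $z_2(0)=0$ and obeys
$$\dot z_1=z_2,\qquad \dot z_2=-\lambda(t)z_2-\nabla L(z_1),\qquad (z_1,z_2)^+=(z_1,\rho_jz_2)\ \text{ at } t_j. \tag{3}$$
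A *supervisor* is any rule that assigns a schedule to each pair $(L,z_1(0))$.

A jump is the limit of a short burst of large friction. No causality is required, so every feedback law that generates non-Zeno solutions of the form (3) is a supervisor. This includes the algorithms in [5] and [7], HAND-2 in [6], and the algorithm in [1] with equal gains and no look-ahead. The unmodified algorithm in [1] is treated in Theorem 2.6.

Given a schedule, let $\phi(t,\omega)$ be the position at time $t$ when $L(\xi)=\omega^2\xi^2/2$ and $z_1(0)=1$. For $L\in\mathcal Q$, the component of $z_1-z_1^*$ along an eigenvector with eigenvalue $\omega^2$ equals its initial value times $\phi(t,\omega)$.

**Definition 2.2 (Overshoot).** For $L\in\mathcal Q$, a solution is *overshoot-free* on $[0,t]$ if, for each eigenvector $e$ of the Hessian, $\langle e,z_1-z_1^*\rangle$ does not change sign on $[0,t]$.

With constant friction, the mode $\omega$ has rate $\lambda/2-\operatorname{Re}\sqrt{\lambda^2/4-\omega^2}$. The best rate on $\mathcal Q$ is therefore $a$. Excluding overshoot requires $\lambda\ge2b$, and the best rate becomes $b-\sqrt{b^2-a^2}$.

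### 2.3 Design of the Hybrid Algorithm

For $h>0$ and $\rho\in[0,1)$, let $\mathcal H(h,\rho)$ be the hybrid system, in the sense of [19], with state $(z,\tau)\in\mathbb R^{2n}\times[0,h]$ and dynamics
$$
\begin{aligned}
(\dot z_1,\dot z_2,\dot\tau)&=(z_2,\,-\nabla L(z_1),\,1) && \tau\in[0,h],\\
(z_1,z_2,\tau)^+&=(z_1,\,\rho z_2,\,0) && \tau=h.
\end{aligned} \tag{4}
$$
The first tuning places the interval $[ah,bh]$ symmetrically about $\pi/2$:
$$h_*:=\frac{\pi}{a+b},\qquad \theta:=ah_*,\qquad r_*:=\frac1{h_*}\operatorname{arcosh}\frac1{\cos\theta},\qquad \rho_*:=e^{-2r_*h_*}. \tag{5}$$
The second takes $\rho=0$ and stops the ball when the fastest possible mode reaches zero:
$$h_\circ:=\frac{\pi}{2b},\qquad r_\circ:=\frac1{h_\circ}\ln\frac1{\cos(ah_\circ)}. \tag{6}$$

Stability is established under the hypotheses of [1], whose growth constant is $\alpha=\mu/2$.

**Assumption 2.3.** The function $L$ is $\mathcal C^1$ and convex, $\nabla L$ is $M$-Lipschitz, and $L(z_1)-L^*\ge\frac\mu2|z_1-z_1^*|^2$ for all $z_1$.

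Under this assumption, (4) has closed flow and jump sets and continuous maps, so it is well-posed. Its flow map is globally Lipschitz, and its maximal solutions are complete.

### 2.4 Main Results

**Theorem 2.4 (Exact limit over all supervisors).** *Let $N\ge1$ be an integer.*

1) *There exist $L\in\mathcal Q$ on $\mathbb R^N$ and $z_1(0)\ne z_1^*$ such that every schedule satisfies*
$$|z_1(t)-z_1^*|\ge\frac{|z_1(0)-z_1^*|}{\cosh(r_*Nh_*)}\qquad\forall t\in[0,Nh_*]. \tag{7}$$

2) *The schedule*
$$\lambda\equiv0,\qquad t_j=jh_*,\qquad \rho_j=\frac{\cosh((j-1)r_*h_*)}{\cosh((j+1)r_*h_*)}, \tag{8}$$
*which does not depend on $N$, satisfies the reverse inequality at $t=Nh_*$, for every $L\in\mathcal Q$ and every $z_1(0)$.*

3) *If a schedule attains equality in (7) at $t=Nh_*$, then $\lambda=0$ almost everywhere on $[0,Nh_*]$, and each $t_j<Nh_*$ with $\rho_j<1$ is a multiple of $h_*$.*

Since $r_*=\frac a\theta\int_0^\theta\sec x\,dx$, the optimal rate always exceeds that of critical damping. The gain is unbounded as $\kappa\to1$. As $\kappa\to\infty$,
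$$r_*=\sqrt\mu\,\Big(1+\frac{\pi^2}{6\kappa}+\mathcal O(\kappa^{-3/2})\Big).$$

**Theorem 2.5 (Exact limit without overshoot).** *Let $N\ge1$ be an integer.*

1) *For each $\varepsilon>0$, there exist $L\in\mathcal Q$ on $\mathbb R^{N+1}$ and $z_1(0)\ne z_1^*$ with the following property. For every schedule and every $t\le Nh_\circ$ such that the solution is overshoot-free on $[0,t]$,*
$$|z_1(t)-z_1^*|\ge(1-\varepsilon)e^{-r_\circ t}|z_1(0)-z_1^*|.$$

2) *The schedule $\lambda\equiv0$, $t_j=jh_\circ$, $\rho_j=0$ is overshoot-free for every $L\in\mathcal Q$. For every $L\in\mathcal F$, both $|z_1-z_1^*|$ and $L(z_1)$ are nonincreasing along its solutions, and*
$$|z_1(Nh_\circ)-z_1^*|\le e^{-r_\circ Nh_\circ}|z_1(0)-z_1^*|.$$

As $\kappa\to\infty$, we have $r_\circ=\frac{\pi\mu}{4\sqrt M}(1+\mathcal O(1/\kappa))$. The linear dependence on $\mu$ persists for (2).

**Theorem 2.6 (Look-ahead and switched gains).** *In (2), let $\lambda\ge0$ be locally integrable, and let $\gamma$ and $\beta$ be measurable with $0<\underline\gamma\le\gamma(t)\le\bar\gamma$ and $|\beta(t)|\le B$, where $B>0$. Set*
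$$\omega:=\min\Big\{\sqrt M,\frac1{B\sqrt{\bar\gamma}}\Big\},\qquad L(\xi):=\tfrac12\big(\mu\xi_1^2+\omega^2\xi_2^2\big),$$
*and suppose that $6\sqrt{\bar\gamma\mu}\le\sqrt{\underline\gamma}\,\omega$. If a solution starts at rest with $\xi_2(0)\ne0$, and $\xi_2$ does not change sign on $[0,t]$, then*
$$|\xi_1(t)|\ge\exp\Big(-\frac{3\bar\gamma\mu}{\sqrt{\underline\gamma}\,\omega}\,t\Big)|\xi_1(0)|.$$

The two modes in [1] have nonnegative friction, constant positive gains, and $|\beta|\le1$. Hence, for fixed gains and small $\mu$, Theorem 2.6 applies to every non-Zeno rule for switching between them.

**Theorem 2.7 (UGAS of $\mathcal A$ for $\mathcal H$).** *Let $L$ satisfy Assumption 2.3, and set $z^*:=(z_1^*,0)$.*

1) *If $h<\pi/b$ and $\rho\in[0,1)$, then $\mathcal A:=\{z^*\}\times[0,h]$ is UGAS for $\mathcal H(h,\rho)$. This covers $\mathcal H(h_*,\rho_*)$ and $\mathcal H(h_\circ,0)$.*

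2) *Suppose also that $\nabla L$ is differentiable at $z_1^*$. For each $r\in(0,r_*)$ and each compact set of initial conditions, there exists $c>0$ such that the solutions to $\mathcal H(h_*,\rho_*)$ from that set satisfy $|z(t,j)-z^*|\le ce^{-rt}|z(0,0)-z^*|$.*

## 3 Numerical Examples

**Example 3.1.** The table evaluates the four optimal rates for $\mu=1$.

| $\kappa$ | Constant friction | Any supervisor ($r_*$) | Constant friction, no overshoot | Any supervisor, no overshoot ($r_\circ$) |
|---|---|---|---|---|
| 1.21 | 1 | 2.196 | 0.642 | 1.365 |
| 4 | 1 | 1.258 | 0.268 | 0.441 |
| 25 | 1 | 1.049 | 0.101 | 0.160 |
| 100 | 1 | 1.014 | 0.050 | 0.079 |

**Example 3.2.** For $\mu=1$, $M=4$, and $N=2$, the instance in Theorem 2.4 is $L(\xi)=\frac12\xi_1^2+\frac98\xi_2^2$, with initial point proportional to $(2,\sqrt3)$. No schedule divides the distance by more than $7$ by time $2\pi/3$. One jump, at time $\pi/3$ with $\rho_1=1/7$, attains this value. Here Lemma 4.2 reads
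$$4\cos(\pi s/3)-3\cos(\pi s/2)\ge1\qquad\forall s\in[-2,2].$$

**Example 3.3.** A supervisor that knows the eigenvalues $\omega_1^2,\dots,\omega_n^2$ can flow without friction for the successive durations $\pi/(2\omega_i)$, resetting the velocity after each. It stops at the minimizer by time $n\pi/(2a)$. The dimension in Theorem 2.4 must therefore grow linearly with $N$. In particular, scalar examples cannot reveal the limiting rate.

## 4 Proofs of the Main Results

The proofs are arranged in four parts.

- Section 4.1 represents every schedule by a bounded random variable and proves a sharp inequality for such variables.
- Section 4.2 deduces Theorem 2.4.
- Section 4.3 compares a slow mode with a fast one, and Section 4.4 deduces Theorems 2.5 and 2.6.
- Section 4.5 proves Theorem 2.7.

### 4.1 Properties of Arbitrary Schedules

The first lemma is the representation in [14], [15], with jumps included.

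**Lemma 4.1.** *Given a schedule, define a random set of "flips" consisting of the points of a Poisson process with intensity $\lambda(t)/2$ and, independently, each $t_j$ with probability $(1-\rho_j)/2$. Let $\sigma(t)\in\{-1,1\}$ be right continuous, start at $1$, and change sign at each flip. Then $S(t):=\int_0^t\sigma(s)\,ds$ satisfies*
$$|S(t)|\le t,\qquad \phi(t,\omega)=\mathbb E\cos(\omega S(t))\qquad\forall t\ge0,\ \omega>0.$$

*Proof.* Set $x:=\mathbb E\cos(\omega S)$, $Y:=-\omega\sigma\sin(\omega S)$, and $v:=\mathbb EY$. Then $x(0)=1$ and $\dot x=v$. Between flips, $\dot Y=-\omega^2\cos(\omega S)$, and a flip at time $s$ changes $Y$ by $-2Y(s^-)$. Since flips are independent of the past, taking expectations gives
$$v(t)=-\int_0^t(\omega^2x+\lambda v)\,ds-\sum_{t_j\le t}(1-\rho_j)v(t_j^-).$$
This is the integral form of (3), whose solution is unique. ∎

For $k=0,\dots,N$, define
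$$x_k:=\cos\theta\,\cos(k\pi/N),\qquad \theta_k:=\arccos x_k.$$
Since $\theta\in(0,\pi/2)$, we have $\theta=\theta_0<\dots<\theta_N=\pi-\theta$ and $\theta_{N-k}=\pi-\theta_k$. Also, let
$$C_j:=T_j(1/\cos\theta)=\cosh(jr_*h_*),\qquad \Lambda_N:=\{-N,-N+2,\dots,N\}.$$

**Lemma 4.2.** *There exist $p_0,\dots,p_{N-1}>0$ with sum $1$ such that*
$$\sum_{k=0}^{N-1}(-1)^kp_k\cos(\theta_ks)\ge\frac1{C_N}\qquad\forall s\in[-N,N], \tag{9}$$
*with equality if and only if $s\in\Lambda_N$.*

*Proof.* We construct a positive kernel, integrate it around a strip, and normalize the resulting identity.

*Step 1: the kernel.* Let $Q(x):=\prod_{k=0}^N(x-x_k)$. Then $Q>0$ on $[1,\infty)$, $Q(-x)=(-1)^{N+1}Q(x)$, and $Q'(x_k)$ has sign $(-1)^k$. With $c:=\theta/(\sin\theta\cos\theta)>1$, define the meromorphic functions
$$K(y):=\frac{c\cosh y-y/\sinh y}{Q(\cosh y)},\qquad J(y):=\frac{\pi}{\sinh y\;Q(\cosh y)}.$$
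The singularity of $K$ at $0$ is removable, and $K>0$ on $\mathbb R$. In the strip $0\le\operatorname{Im}y\le\pi$, we have $K(y)=\mathcal O(e^{-N|\operatorname{Re}y|})$ as $|\operatorname{Re}y|\to\infty$. Direct substitution gives
$$K(y+i\pi)=(-1)^N\big(K(y)-iJ(y)\big). \tag{10}$$

The only possible poles of $K$ in the closed strip are $i\theta_0,\dots,i\theta_N$ and $i\pi$, and they are simple. Their residues satisfy
$$2\pi i\operatorname{Res}_{i\theta_k}K=-(-1)^km_k,\qquad \pi i\operatorname{Res}_{i\pi}K=(-1)^Nm,$$
where
$$m_k:=\frac{2\pi\,(\theta_k/\sin\theta_k-c\cos\theta_k)}{|Q'(x_k)|\sin\theta_k},\qquad m:=\frac{\pi^2}{Q(1)}>0.$$
The function $x/\sin x-c\cos x$ is strictly increasing on $(0,\pi)$ and vanishes at $\theta$. Hence $m_0=0$, and $m_k>0$ for $k\ge1$.

*Step 2: the identity.* For real $s$ with $|s|<N$, let
$$I(s):=\int_{\mathbb R}e^{sy}K(y)\,dy>0,\qquad P(s):=\mathrm{p.v.}\int_{\mathbb R}e^{sy}J(y)\,dy\in\mathbb R.$$
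Integrate $e^{sy}K(y)$ around the rectangle with vertices $\pm X$ and $\pm X+i\pi$. At $i\pi$ we take a principal value, so this pole contributes half of its residue. The vertical sides vanish as $X\to\infty$. By (10),
$$I-(-1)^Ne^{i\pi s}(I-iP)=-\sum_{k=1}^N(-1)^km_ke^{i\theta_ks}+(-1)^Nme^{i\pi s}.$$
Multiply by $(-1)^Ne^{-i\pi s}$, take real parts, and replace $k$ by $N-k$. The result is
$$\sum_{k=0}^{N-1}(-1)^km_{N-k}\cos(\theta_ks)=m+2\sin^2\!\Big(\frac{\pi(N-s)}2\Big)I(s). \tag{11}$$
Since $I(s)=\mathcal O(1/(N-|s|))$, the last term tends to zero as $s\to\pm N$. The left side of (11) is thus at least $m$ on $[-N,N]$, with equality exactly on $\Lambda_N$.

*Step 3: normalization.* The equalities on $\Lambda_N$ say that
$$\sum_{k=0}^{N-1}(-1)^km_{N-k}f(x_k)=mf(1)$$
for $f=T_N,T_{N-2},\dots$. By linearity, this holds for each polynomial of degree at most $N$ that has the parity of $N$. Take $f(x)=T_N(x/\cos\theta)$, for which $f(x_k)=(-1)^k$. This gives $\sum_km_{N-k}=mC_N$, so $p_k:=m_{N-k}/(mC_N)$ has the required properties. ∎

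### 4.2 Proof of Theorem 2.4

*Item 1).* Set $\omega_k:=\theta_k/h_*\in[a,b]$. Choose
$$L(\xi):=\frac12\sum_{k=0}^{N-1}\omega_k^2\xi_k^2,\qquad z_1(0):=(\sqrt{p_0},\dots,\sqrt{p_{N-1}}),$$
so that $z_1^*=0$ and $|z_1(0)|=1$. Fix any schedule and any $t\le Nh_*$. The Cauchy–Schwarz inequality and Lemmas 4.1 and 4.2 yield
$$
\begin{aligned}
|z_1(t)|=\Big(\sum_kp_k\phi(t,\omega_k)^2\Big)^{1/2}
&\ge\sum_k(-1)^kp_k\phi(t,\omega_k)\\
&=\mathbb E\sum_k(-1)^kp_k\cos\Big(\theta_k\frac{S(t)}{h_*}\Big)\ge\frac1{C_N}.
\end{aligned} \tag{12}
$$

*Item 2).* Fix $\omega\in[a,b]$. Write $x:=\cos(\omega h_*)$ and $\phi_j:=\phi(jh_*,\omega)$, and let $v_j$ be the velocity just before the $j$-th jump. Solving the frictionless equation forward and backward from $jh_*$ gives
$$\phi_{j+1}=x\phi_j+\rho_jv_j\frac{\sin\omega h_*}\omega,\qquad \phi_{j-1}=x\phi_j-v_j\frac{\sin\omega h_*}\omega.$$
Therefore $\phi_{j+1}=(1+\rho_j)x\phi_j-\rho_j\phi_{j-1}$, with $\phi_0=1$ and $\phi_1=x$. For the schedule (8),
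$$\rho_j=\frac{C_{j-1}}{C_{j+1}},\qquad 1+\rho_j=\frac{2C_j}{C_{j+1}\cos\theta}.$$
Thus $C_j\phi_j$ obeys the Chebyshev recurrence, and $\phi_j=T_j(x/\cos\theta)/C_j$. Since $|x|\le\cos\theta$, we obtain $|\phi_N|\le1/C_N$. Applying this to each eigenvector proves the claim.

*Item 3).* Equality in (12) at $t=Nh_*$ forces $S(Nh_*)/h_*\in\Lambda_N$ almost surely. Suppose that the conclusion fails. Each $t_j$ is a flip with probability at most $1/2$, and $\lambda$ is integrable on $[0,Nh_*]$. Hence, with positive probability, there is exactly one flip in $(0,Nh_*)$, at a time $s$ that is not a multiple of $h_*$. On this event, $S(Nh_*)/h_*=2s/h_*-N\notin\Lambda_N$, a contradiction. ∎

### 4.3 Properties of Overshoot-Free Solutions

Before the first zero of $\phi(\cdot,\omega)$, the function $w:=-\dot\phi/\phi$ satisfies
$$\dot w=\omega^2+w^2-\lambda w,\qquad w^+=\rho_jw,\qquad w(0)=0. \tag{13}$$
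In particular, $w\ge0$. The phase $u:=\omega^{-1}\arctan(w/\omega)\in[0,\pi/(2\omega))$ satisfies
$$\dot u=1-\lambda g_\omega(u),\qquad g_\omega(u):=\frac{\sin2\omega u}{2\omega}. \tag{14}$$
A jump with $\rho_j>0$ acts as the flow of $u'=-g_\omega(u)$ for the duration $\ln(1/\rho_j)$. A jump with $\rho_j=0$ sets $u$ to zero.

**Lemma 4.3.** *Let $0<\nu<\omega$ and $h:=\pi/(2\omega)$. If $\phi(\cdot,\omega)>0$ on $[0,t)$, then*
$$\phi(s,\nu)\ge(\cos\nu h)^{s/h}\qquad\forall s\in[0,t].$$

*Proof.* After rescaling time, we may take $\nu=1$, so that $h<\pi/2$. Let $u$ and $p$ be the phases of the modes $\omega$ and $1$, respectively.

*Step 1: the phases are ordered.* Since $\sin x/x$ decreases on $[0,\pi]$, we have $g_\omega\le g_1$ on $[0,h]$. Therefore
$$\frac d{dt}(p-u)\le\lambda\big(g_1(u)-g_1(p)\big)\le\lambda|p-u|.$$
The same estimate, with $\lambda$ replaced by $1$, holds along the flow that represents a jump. By Grönwall's inequality, $p\le u<h$ for as long as both phases are defined. Thus $\tan p=-\dot\phi(\cdot,1)/\phi(\cdot,1)$ stays bounded, and $\phi(\cdot,1)$ has no zero on $[0,t)$.

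*Step 2: a storage function.* Set $\ell:=h-u$ and $q:=p+\ell$, so that $0\le p<q\le h$. Define
$$R(q):=\frac1q\int_0^q\tan x\,dx=-\frac{\ln\cos q}{q},\qquad W:=pR(q)+\ln\cos p,$$
with $R(0):=0$. Since $R'>0$, we have $W=p(R(q)-R(p))\ge0$. Initially, $W=0$.

Using $g_\omega(u)=g_\omega(\ell)\le g_1(\ell)$, we get $\dot q\le\lambda(g_1(\ell)-g_1(p))$. Consequently,
$$\dot W\le R(q)-\tan p-\lambda D, \tag{15}$$
where
$$D:=\big(R(q)-\tan p\big)g_1(p)-pR'(q)\big(g_1(\ell)-g_1(p)\big).$$
Along the flow that represents a jump, the same calculation gives $W'\le-D$.

*Step 3: $D\ge0$.* Fix $q$, and regard $D$ as a function of $y:=p-\ell\in[-q,q]$. We have
$$2p=q+y,\qquad g_1(\ell)-g_1(p)=-\cos q\sin y,\qquad R(q)+qR'(q)=\tan q.$$
On substituting the first two identities, the third cancels the terms that are odd in $y$. What remains is
$$2D=A_1\cos y+A_2\,y\sin y-1,$$
where $A_1:=R(q)\sin q+\cos q$ and $A_2:=R'(q)\cos q>0$.

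This even function vanishes at $y=-q$, where $p=0$, and hence also at $y=q$. At $y=0$, it equals $\sin q\,(R(q)-\tan(q/2))$, which is nonnegative by convexity of $\tan$. On $(0,q)$, its derivative is
$$\sin y\,(A_2-A_1+A_2\,y\cot y).$$
The second factor is decreasing, so the derivative can change sign only from positive to negative. The minimum over $[0,q]$ is therefore attained at an endpoint, and $D\ge0$.

*Step 4: integration.* By Step 3, $W$ does not increase at jumps with $\rho_j>0$. At jumps with $\rho_j=0$, it drops to zero. Integrating (15) and using $W\ge0$ and $R(q)\le R(h)$, we obtain
$$-\ln\phi(s,1)=\int_0^s\tan p\le R(h)s\qquad\forall s<t.$$
Continuity gives the case $s=t$. ∎

### 4.4 Proofs of Theorems 2.5 and 2.6

*Theorem 2.5, item 1).* Choose $b\ge\omega_1>\dots>\omega_N>a$ and $\eta>0$, and let
$$L(\xi):=\frac12\Big(a^2\xi_0^2+\sum_{k=1}^N\omega_k^2\xi_k^2\Big),\qquad z_1(0):=(1,\eta,\dots,\eta).$$
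Suppose that the solution is overshoot-free on $[0,t]$, where $t\le Nh_\circ$. Let $s_k\in(0,\infty]$ be the first zero of $\phi(\cdot,\omega_k)$. By Lemma 4.3, $s_{k+1}\ge s_k$, with strict inequality when $s_k$ is finite.

By uniqueness for linear equations, a mode arrives at its first zero with nonzero velocity. Its phase therefore tends to $\pi/(2\omega_k)\ge h_\circ$. By (14), phases grow at speed at most one and do not increase at jumps. Hence $s_1\ge h_\circ$.

If $s_k<t$, then a jump with factor zero must occur at $s_k$, since otherwise the $k$-th mode changes sign. This jump resets the phase of mode $k+1$, so $s_{k+1}\ge s_k+h_\circ$. By induction, $s_k\ge\min\{kh_\circ,t\}$, and thus $s_N\ge t$.

Lemma 4.3, with $h=\pi/(2\omega_N)$, now gives
$$\frac{|z_1(t)|}{|z_1(0)|}\ge\frac{(\cos ah)^{t/h}}{\sqrt{1+N\eta^2}}.$$
As $\omega_N\to b$ and $\eta\to0$, the right side converges to $e^{-r_\circ t}$, uniformly on $[0,Nh_\circ]$. This proves the claim.

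*Theorem 2.5, item 2).* For $\omega\le b$ and $s\in[0,h_\circ]$,
$$\phi(jh_\circ+s,\omega)=\cos^j(\omega h_\circ)\cos(\omega s)\ge0,$$
so there is no overshoot. For $L\in\mathcal F$, it suffices to study one frictionless interval $[0,h_\circ]$ that starts at rest.

Along such an interval, $\dot z_2=-\nabla L(z_1)$ is Lipschitz in time, and $|\ddot z_2|\le M|z_2|$ almost everywhere. Hence
$$-\frac d{dt}L(z_1(t))=\langle z_2(t),\dot z_2(t)\rangle\ge\int_0^t\big(|\dot z_2|^2-M|z_2|^2\big)\,ds. \tag{16}$$
Since $z_2(0)=0$, Wirtinger's inequality gives $\int_0^t|z_2|^2\le(2t/\pi)^2\int_0^t|\dot z_2|^2$. The right side of (16) is thus nonnegative for $t\le h_\circ$, and $L(z_1)$ is nonincreasing.

For the distance, suppose first that $L$ is $\mathcal C^2$, and let $e:=z_1-z_1^*$. Then $\nabla L(z_1)=H(t)e$, where
$$H(t):=\int_0^1\nabla^2L(z_1^*+se(t))\,ds$$
has spectrum in $[\mu,M]$. Let the symmetric matrix $P$ solve $\dot P=H+P^2$ with $P(0)=0$. Its smallest and largest eigenvalues are locally Lipschitz, and each satisfies $\mu+p^2\le\dot p\le M+p^2$ almost everywhere. So $P$ exists on $[0,h_\circ)$, and
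$$a\tan(at)\,I\preceq P(t)\preceq b\tan(bt)\,I.$$
The vector $d:=z_2+Pe$ satisfies $\dot d=Pd$ and $d(0)=0$. Therefore $\dot e=-Pe$, and
$$\frac d{dt}|e|^2\le-2a\tan(at)|e|^2.$$
It follows that $|e|$ is nonincreasing and that $|e(h_\circ)|\le\cos(ah_\circ)|e(0)|$.

For general $L\in\mathcal F$, the mollifications of $L$ belong to $\mathcal F$, and their gradients converge uniformly to $\nabla L$. Their minimizers and their solutions on $[0,h_\circ]$ converge as well, so both conclusions pass to the limit. ∎

*Theorem 2.6.* We may assume that $\xi_1(0)\ne0$. Every zero of $\xi_2$ is simple, so $\xi_2\ne0$ on $[0,t)$. Let $\nu_1:=a$ and $\nu_2:=\omega$, and note that $a\le\omega$. While $\xi_i\ne0$, the function $w_i:=-\dot\xi_i/\xi_i$ satisfies
$$\dot w_i=\gamma\nu_i^2+w_i^2-\lambda w_i-\gamma\beta\nu_i^2w_i.$$
Since $\sqrt\gamma\,|\beta|\nu_i\le1$, the last term has absolute value at most $\frac12(\gamma\nu_i^2+w_i^2)$. Set
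$$a':=\tfrac32\sqrt{\bar\gamma\mu},\qquad \omega':=\tfrac12\sqrt{\underline\gamma}\,\omega\ge2a'.$$
Then $\frac12w_2$ is a supersolution of (13) with frequency $\omega'$, and $\frac32w_1$ is a subsolution of (13) with frequency $a'$. In both cases, the schedule has friction $\lambda$ and no jumps.

By scalar comparison, the solution of (13) with frequency $\omega'$ does not blow up on $[0,t)$. Thus $\phi(\cdot,\omega')>0$ there. Lemma 4.3 and the bound $-\ln\cos x\le2x^2/\pi$ on $[0,\pi/4]$ give
$$\phi(s,a')\ge\exp(-a'^2s/\omega')\qquad\forall s\in[0,t].$$
A second comparison gives $\frac32w_1\le-\dot\phi(\cdot,a')/\phi(\cdot,a')$ for as long as $\xi_1\ne0$. Integrating,
$$|\xi_1(s)|\ge\phi(s,a')^{2/3}|\xi_1(0)|.$$
Hence $\xi_1$ has no zero on $[0,t]$, and the bound holds at $s=t$. Finally, $\frac23a'^2/\omega'=3\bar\gamma\mu/(\sqrt{\underline\gamma}\,\omega)$. ∎

### 4.5 Uniform Global Asymptotic Stability and Convergence Rate of $\mathcal H$

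*Theorem 2.7, item 1).* By Assumption 2.3, the energy
$$V(z):=L(z_1)-L^*+\tfrac12|z_2|^2$$
lies between two positive multiples of $|z-z^*|^2$. It is constant during flows and decreases by $\frac12(1-\rho^2)|z_2|^2$ at jumps. This proves uniform global stability.

Let $\Phi$ be the continuous map that takes $z$ just after one jump to $z$ just after the next. We claim that $V(\Phi^2(z))<V(z)$ for $z\ne z^*$. The argument is of the type used for the period bound in [20].

If $V(\Phi^2(z))=V(z)$, then the velocity vanishes at both jumps, and hence at both ends of the interval between them. On that interval, (16) holds, as it uses only the Lipschitz bound. Wirtinger's inequality for functions that vanish at both endpoints then gives
$$0\ge\Big(1-\frac{Mh^2}{\pi^2}\Big)\int_0^h|\dot z_2|^2\,ds.$$
So $z_2=0$ and $\nabla L(z_1)=0$ on the interval. Then $V(z)=V(\Phi^2(z))=0$, which proves the claim.

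For $0<\varepsilon<c$, compactness gives $\delta>0$ such that $V-V\circ\Phi^2\ge\delta$ on $\{\varepsilon\le V\le c\}$. Every solution that starts in $\{V\le c\}$ therefore remains in $\{V\le\varepsilon\}$ after $2\lceil c/\delta\rceil+1$ jumps. Since $t\le(j+1)h$ on its domain, attractivity is uniform.

*Theorem 2.7, item 2).* The Hessian at $z_1^*$ is symmetric, and its spectrum lies in $[\mu,M]$ by Assumption 2.3. By Grönwall's inequality, $\Phi$ is differentiable at $z^*$, and its derivative is the corresponding map of the linearized system. This derivative splits into blocks
$$\begin{bmatrix}\cos\omega h_*&\omega^{-1}\sin\omega h_*\\-\rho_*\omega\sin\omega h_*&\rho_*\cos\omega h_*\end{bmatrix},\qquad\omega\in[a,b]. \tag{17}$$
Each block has determinant $\rho_*$, and its trace has absolute value at most $(1+\rho_*)\cos\theta=2\sqrt{\rho_*}$. All eigenvalues thus have modulus $\sqrt{\rho_*}=e^{-r_*h_*}$.

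Given $r<r_*$, there are consequently a norm and a ball about $z^*$ on which
$$\|\Phi(z)-z^*\|\le e^{-rh_*}\|z-z^*\|.$$
By item 1), solutions from a compact set enter this ball after a uniformly bounded number of jumps. The monotonicity and quadratic bounds of $V$ control the solution before that time and between jumps, which yields the estimate. ∎

## 5 Extensions

*Objective values.* In Section 4.2, replace the initial coordinates $\sqrt{p_k}$ by $\sqrt{p_k}/\omega_k$. The same proof shows that the minimax value of $(L(z_1(Nh_*))-L^*)/(L(z_1(0))-L^*)$ on $\mathcal Q$ is $1/C_N^2$.

*Two friction levels.* Apply friction $\bar\lambda$ during the last $2r_*h_*/\bar\lambda$ time units of each period $h_*$, and no friction otherwise. As $\bar\lambda\to\infty$, the period maps converge to (17), uniformly in $\omega\in[a,b]$. By continuity of the spectral radius, the rate on $\mathcal Q$ tends to $r_*$. Repeatedly uniting an undamped and a heavily damped ball thus comes arbitrarily close to the optimal rate.

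*Nonnegative filters.* Let $\mathsf m$ be a probability measure on an interval of length $2Nh_*$. Centering the interval and integrating (9) gives
$$\max_{\omega\in[a,b]}\Big|\int e^{i\omega s}\,d\mathsf m(s)\Big|\ge\frac1{C_N}.$$
Equality holds for the symmetrized law of $S(Nh_*)$ under (8), whose masses are Dolph's Chebyshev weights [21]. These weights are classically optimal for equal spacing. The bound shows that they remain optimal among nonnegative filters of the same duration with any number of delays, arbitrarily placed. For closed-form minimax filters with two and three delays, see [22].

*Limits of the results.* The exact constants concern the model (3). For (2), we prove only the bound in Theorem 2.6, and its dependence on $B$ cannot be removed. Indeed, the choice $\lambda=a$, $\gamma=1$, $\beta=1/a$ from [8] has the real characteristic roots $-a$ and $-\omega^2/a$, so it has rate $\sqrt\mu$ without overshoot. Also, for nonquadratic $L$, the rate $r_*$ is established only asymptotically, under differentiability of $\nabla L$ at the minimizer.

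## 6 Conclusion

A supervisor acting on the friction of the heavy ball can guarantee the rate $r_*$ on quadratic objectives, and no more, even with full knowledge of the problem. Without overshoot, the exact limit is $r_\circ$. Both rates are reached by a timer and a velocity jump, with UGAS of the minimizer. Large worst-case gains over well-tuned constant friction are thus confined to problems that are well conditioned or of low dimension. The exact limits under a fixed upper bound on the friction, or with a bounded look-ahead, are left open.

## References

[1] D. M. Hustig-Schultz and R. G. Sanfelice, "Uniting Nesterov and heavy ball methods for uniform global asymptotic stability of the set of minimizers," arXiv:2202.07739.

[2] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[3] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

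[4] M. Muehlebach and M. I. Jordan, "A dynamical systems perspective on Nesterov acceleration," *ICML*, 2019.

[5] A. R. Teel, J. I. Poveda, and J. Le, "First-order optimization algorithms with resets and Hamiltonian flows," *IEEE CDC*, 2019.

[6] J. I. Poveda and N. Li, "Inducing uniform asymptotic stability in non-autonomous accelerated optimization dynamics via hybrid regularization," arXiv:1905.12110.

[7] J. H. Le and A. R. Teel, "Hybrid heavy-ball systems: Reset methods for optimization with uncertainty," arXiv:2009.13770.

[8] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546.

[9] J.-K. Wang, "Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems," arXiv:2402.13988.

[10] J.-K. Wang and A. Wibisono, "Accelerating Hamiltonian Monte Carlo via Chebyshev integration time," *ICLR*, 2023.

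[11] N. Gouraud, P. Le Bris, A. Majka, and P. Monmarché, "HMC and underdamped Langevin united in the unadjusted convex smooth case," arXiv:2202.00977.

[12] Q. Jiang, "On the dissipation of ideal Hamiltonian Monte Carlo sampler," *Stat*, vol. 12, 2023.

[13] Z. Chen and S. S. Vempala, "Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions," *Theory Comput.*, vol. 18, 2022.

[14] M. Kac, "A stochastic model related to the telegrapher's equation," *Rocky Mountain J. Math.*, vol. 4, 1974.

[15] S. Kaplan, "Differential equations in which the Poisson process plays a role," *Bull. Amer. Math. Soc.*, vol. 70, 1964.

[16] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, vol. 3, 1961.

[17] J.-H. Eschenburg and E. Heintze, "Comparison theory for Riccati equations," *Manuscripta Math.*, vol. 68, 1990.

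[18] S. W. Graham and J. D. Vaaler, "A class of extremal functions for the Fourier transform," *Trans. Amer. Math. Soc.*, vol. 265, 1981.

[19] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[20] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[21] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

[22] T. Singh and M. Muenchhof, "Closed-form minimax time-delay filters for underdamped systems," *Optim. Control Appl. Methods*, vol. 28, 2007.
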